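# Bounds on the Sample Complexity of Convex Stationarity: A Perspective Motivated by Learned Prices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fitting classifier offsets or market prices so that loads meet their targets amounts to making the gradient of an unknown convex expectation small. Foster et al. showed that $O(\sigma^2\epsilon^{-2}\log^3(HR/\epsilon))$ sampled losses suffice in any dimension $d$, where $\sigma$ is the gradient noise, $H$ is the smoothness, and $R$ bounds a minimizer. They asked whether the dependence on $H$ can be removed. We prove that it cannot. In high dimension, every learner needs order $\sigma^2\epsilon^{-2}\log^{1/2-o(1)}(HR/\epsilon)$ samples, even with unlimited computation. We also reduce the exponent in the upper bound from three to two. In fixed dimension and with bounded noise, smoothness is unnecessary: a randomly tilted empirical minimizer succeeds with $O(\sqrt d\,\sigma^2/\epsilon^2+d\sigma/\epsilon)$ samples for arbitrary convex losses. An example shows that the untilted minimizer can fail at every sample size in the plane.

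## 1. Introduction

Many deployed systems are steered by a vector of offsets fitted to past data. A classifier shifts its scores so that each label is predicted at a prescribed frequency. An advertising exchange posts prices so that budgets are spent at the intended rates. In both cases, the imbalance on future data is the gradient of a convex expectation $F$, and the designer holds only a sample of the functions being averaged. Nearly minimizing $F$ is not enough, because a tiny change of price can move a large share of demand. How many samples, then, are needed to find offsets that balance the population?

Answers are known when the problem has combinatorial structure. Counting arguments control learned prices for packing programs [1] and for indivisible goods [2]. For assignment problems, Xu [3] showed that the masses of the fitted cells follow a Dirichlet law, whatever the population. General convex losses have no such structure, and their subgradients need not even converge uniformly [4]. The value of $F$ can nonetheless be minimized without regard to dimension or smoothness [5]. For gradients, Foster et al. [6], building on Allen-Zhu [7], placed the sample complexity between $\Omega(\sigma^2/\epsilon^2)$ and $O(\sigma^2\Lambda^3/\epsilon^2)$, where $\Lambda=\log(HR/\epsilon)$. They proved that a factor $\Lambda$ is necessary for methods that see only local gradients. They left open whether smoothness matters to a learner that sees each sampled function in full, having shown that it does not in one dimension.

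This paper answers that question. We prove the lower bound

$$
n\ \ge\ c\,\frac{\sigma^2}{\epsilon^2}\,\min\left\{\sqrt{\frac{\Lambda}{\log\Lambda}},\ \frac{\log d}{\log\log d}\right\}
$$

for all learners (Corollary 2), and the dimension-free upper bound $O(\sigma^2\Lambda^2/\epsilon^2)$ (Lemma 3). A polylogarithmic dependence on smoothness is therefore both necessary and sufficient when the dimension is unrestricted. We also show that under bounded noise, $O(\sqrt d\,\sigma^2/\epsilon^2+d\sigma/\epsilon)$ samples suffice with no smoothness at all (Corollary 1). This covers learned prices for arbitrary valuations, including those over divisible goods.

The common technical theme is how much a balanced point must reveal about individual samples. The upper bound without smoothness combines the density formula for objective perturbation [8, 9] with the principle that stability in total variation implies generalization [10]. Privacy analyses of objective perturbation need a bound on the Hessians, and our contribution is to obtain stability from convexity alone. The lower bound follows the plan of interactive fingerprinting [11, 12], in which accurate answers expose samples that are then silenced. Those attacks rely on an adversary who reacts privately to the learner, an asymmetry examined by Elder [13]. Our learner receives entire functions and can inspect the consequences of every possible answer. We therefore build convex losses in which each individual detects its own exposure, using only its own data and the candidate point.

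Our bounds do not determine the exact exponent of $\Lambda$, and the dependence on $d$ remains between nearly logarithmic and linear. The result without smoothness also assumes bounded noise, which is stronger than bounded variance. Throughout, we count samples and disregard computation.

Section 2 fixes the setting and records elementary facts. Section 3 proves the two upper bounds, and Section 4 constructs the hard population. Section 5 examines the role of the tilt and describes the remaining gaps.

## 2. Setting, Definitions, and Assumptions

### 2.1 Mathematical Setting: Balance as Stationarity

A population is a probability space whose individuals $\omega$ carry convex losses $f(\cdot\,;\omega):\mathbb R^d\to\mathbb R$. We assume that $F(\theta)=\mathrm E f(\theta;\omega)$ is finite and has a minimizer $\theta^\star$ with $|\theta^\star|\le R$. Norms are Euclidean, and $c,C$ denote positive absolute constants.

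**Definition 1.** The **residual** of $\theta$ is $\rho(\theta)=\min\{|g|:g\in\partial F(\theta)\}$. A **learner** is a measurable, possibly randomized rule that maps $n$ independently sampled functions $f_1,\dots,f_n$ to a point $\hat\theta$. It has **accuracy** $\epsilon$ if $\mathrm E\rho(\hat\theta)\le\epsilon$.

**Example (Learned Prices).** Suppose that individuals choose bundles from a compact set $\mathcal X\subset\mathbb R^d$ according to continuous valuations $V_\omega$. Let $x^\star$ be the supply per individual, and put

$$
f(\theta;\omega)=\max_{x\in\mathcal X}\{V_\omega(x)-\langle\theta,x\rangle\}+\langle\theta,x^\star\rangle .
$$

Then $\rho(\theta)$ is the distance between supply and mean demand at prices $\theta$, with ties resolved favorably. When $\mathcal X$ consists of the coordinate vectors, it is the error in the predicted class frequencies of a classifier with offsets $-\theta$.

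We consider two questions.

- (I) In fixed dimension, is there a sufficient sample size that does not depend on smoothness?
- (II) Is there one that depends on neither smoothness nor dimension?

Question (II) is the one raised by the dimension-free bounds of Ref. [6].

### 2.2 Assumptions and Elementary Properties

Each result invokes some of the following conditions. Their parameters, and $R$, are known to the learner.

- (A1) *Bounded noise.* Every $f(\cdot\,;\omega)-F$ is $\sigma$-Lipschitz.
- (A2) *Bounded variance.* The losses are differentiable, and $\mathrm E|\nabla f(\theta;\omega)-\nabla F(\theta)|^2\le\sigma^2$ for all $\theta$.
- (A3) *Smoothness.* $F$ is $H$-smooth, meaning that $\nabla F$ is $H$-Lipschitz.

In the example, (A1) holds with $\sigma=\operatorname{diam}\mathcal X$. We also use three facts.

**(P1)** Let $h$ be convex, let $p$ minimize $h+\frac\lambda2|\cdot-x|^2$, and put $G=\lambda(x-p)\in\partial h(p)$. For any $y$ and any $g\in\partial h(y)$,

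$$
|G|^2\le|g|^2+\lambda^2|x-y|^2 .
$$

Indeed, with $v=\lambda(x-y)$, monotonicity of $\partial h$ gives $\langle G-g,v-G\rangle\ge0$. The claim follows from the identity $|g|^2+|v|^2-|G|^2=|g+v-G|^2+2\langle G-g,v-G\rangle$.

**(P2)** If $\Psi$ is $C^2$ and strongly convex, then $\nabla\Psi$ is a diffeomorphism of $\mathbb R^d$. Hence, if $Z$ has density $\varphi$, the minimizer of $\Psi-\langle Z,\cdot\rangle$ has density $\varphi(\nabla\Psi)\det\nabla^2\Psi$.

**(P3)** If $0\preceq B\preceq I$, then $\det(I-B)\ge1-\operatorname{Tr}B$.

## 3. Upper Bounds on the Residual

To address Question (I), let $\bar f=\frac1n\sum_if_i$, draw $Z\sim N(0,\tau^2I)$ independently, and define

$$
\hat\theta=\arg\min_\theta\Big\{\bar f(\theta)+\frac\lambda2|\theta|^2-\langle Z,\theta\rangle\Big\}.\tag{1}
$$

We first show that deleting a typical sample barely changes the law of $\hat\theta$.

**Lemma 1 (Stability from Convexity).** *Let $n\ge2$, $\lambda>0$, and $0<\tau\le\sigma$. Fix convex $C^2$ functions $f_1,\dots,f_n$ with $|\nabla f_i-\nabla\bar f|\le2\sigma$ everywhere. Let $q$ be the density of (1), and let $q_i$ be its density when $\bar f$ is replaced by the average of the functions other than $f_i$. Then*

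$$
\frac1n\sum_{i=1}^n\mathrm{TV}(q,q_i)\le\frac{9\sigma}{n\tau}+\frac{5d}{n}.\tag{2}
$$

**Remark 1.** Since $\hat\theta$ depends on $Z$, the sample gradients at $\hat\theta$ may be correlated with $Z$. We control this correlation by giving one sample a much larger weight, which preserves convexity.

*Proof.* All expectations are over $Z$, and all functions are evaluated at $\hat\theta$. Put $\Psi=\bar f+\frac\lambda2|\theta|^2$, so that $\nabla\Psi=Z$, and define

$$
g_i=\nabla f_i-\nabla\bar f,\qquad Y_i=\frac{\langle Z,g_i\rangle}{\tau^2},\qquad B_i=(\nabla^2\Psi)^{-1/2}\,\nabla^2f_i\,(\nabla^2\Psi)^{-1/2}.
$$

The $B_i$ are positive semidefinite, and their average satisfies $\bar B\preceq I$.

Let $s=1/(n-1)$. For $-s\le t\le1$, the function $\Psi+t(f_i-\bar f)$ gives nonnegative weight to every loss and is strongly convex. By (P2), the density of its tilted minimizer relative to $q$ is

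$$
L_{i,t}=\exp\Big(-tY_i-\frac{t^2|g_i|^2}{2\tau^2}\Big)\det\big(I+t(B_i-\bar B)\big),\qquad \mathrm EL_{i,t}=1.\tag{3}
$$

First take $t=\tau/(2\sigma)\le1/2$. The determinant is at least $(1-t)^d\ge e^{-2td}$, so (3) gives $\mathrm Ee^{-tY_i}\le e^{1/2+2td}$. Write $Y_i^-=\max\{-Y_i,0\}$. By Jensen's inequality,

$$
\mathrm EY_i^-\le\frac1t\log\big(1+\mathrm Ee^{-tY_i}\big)\le2.4\,\frac\sigma\tau+2d.\tag{4}
$$

Next take $t=-s$, which deletes $f_i$, so that $L_{i,-s}=q_i/q$. Set

$$
B_i'=(I+s\bar B)^{-1/2}\,sB_i\,(I+s\bar B)^{-1/2}.
$$

Because $\sum_isB_i=(1+s)\bar B\preceq I+s\bar B$, we have $\sum_iB_i'\preceq I$. Property (P3) yields

$$
\det(I+s\bar B-sB_i)=\det(I+s\bar B)\det(I-B_i')\ge1-\operatorname{Tr}B_i',\qquad\sum_i\operatorname{Tr}B_i'\le d .
$$

For $x,y\ge0$ one has $(1-xy)_+\le(1-x)_++(1-y)_+$. Consequently,

$$
\mathrm{TV}(q,q_i)=\mathrm E(1-L_{i,-s})_+\le s\,\mathrm EY_i^-+2(s\sigma/\tau)^2+\mathrm E\operatorname{Tr}B_i' .
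$$

If $s\sigma/\tau\le1$, averaging over $i$ and using (4) and $s\le2/n$ proves (2). Otherwise the right side of (2) exceeds one. ∎

**Lemma 2 (Residual without Smoothness).** *Assume (A1) and $n\ge2$. With $\tau=\sigma d^{-1/4}n^{-1/2}$ and $\lambda=\sigma/(R\sqrt n)$, the point (1) satisfies*

$$
\mathrm E\rho(\hat\theta)\le\sigma\Big(\frac{21\,d^{1/4}}{\sqrt n}+\frac{10\,d}{n}\Big).\tag{5}
$$

*Proof.* Suppose first that $F$ and all losses are $C^2$. Let $e(\theta)$ be the unit vector along $\nabla F(\theta)$, or zero where that gradient vanishes. Put $\xi_i=\langle e,\nabla F-\nabla f_i\rangle$. Then $|\xi_i|\le\sigma$, and

$$
|\nabla F(\hat\theta)|\le|\nabla\bar f(\hat\theta)|+\frac1n\sum_i\xi_i(\hat\theta).
$$

The density $q_i$ is independent of $f_i$, so $\mathrm E\int\xi_iq_i=0$. It follows that $\mathrm E\xi_i(\hat\theta)\le2\sigma\,\mathrm E\,\mathrm{TV}(q,q_i)$.

Let $y$ minimize $F+\frac\lambda2|\theta|^2$, so that $\nabla F(y)=-\lambda y$. Applying (P1) to $\bar f$ with $x=Z/\lambda$ gives

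$$
\mathrm E|\nabla\bar f(\hat\theta)|^2\le\mathrm E|\nabla\bar f(y)|^2+\mathrm E|Z-\lambda y|^2\le\frac{\sigma^2}n+d\tau^2+2\lambda^2|y|^2 .
$$

Together with Lemma 1, this shows that

$$
\mathrm E\rho(\hat\theta)\le\Big(\frac{\sigma^2}n+d\tau^2+2\lambda^2|y|^2\Big)^{1/2}+\frac{18\sigma^2}{n\tau}+\frac{10\sigma d}n.\tag{6}
$$

For general losses, convolve with a smooth probability kernel supported in a ball of radius $\delta$. This preserves convexity and (A1), so (6) holds for the resulting $F_\delta$, $\hat\theta_\delta$, and $y_\delta$. As $\delta\to0$, the functions converge locally uniformly, and strong convexity gives $\hat\theta_\delta\to\hat\theta$ and $y_\delta\to y$. Passing to the limit in the subgradient inequality shows that every cluster point of $\nabla F_\delta(\hat\theta_\delta)$ lies in $\partial F(\hat\theta)$. Fatou's lemma therefore extends (6) to the original losses.

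Finally, comparing $y$ with $\theta^\star$ gives $|y|\le R$. Substituting $\tau$ and $\lambda$ proves (5). ∎

**Corollary 1.** *Under (A1), accuracy $\epsilon\le\sigma$ is attained with $O(\sqrt d\,\sigma^2/\epsilon^2+d\sigma/\epsilon)$ samples. The answer to Question (I) is thus affirmative for bounded noise.*

**Remark 2.** For bundles in $[0,1]^d$, the corollary gives a root-mean-square imbalance of $\alpha$ per good from $O(\sqrt d/\alpha^2+d/\alpha)$ individuals. The sample size does not depend on the magnitude of the prices.

For smooth objectives, (P1) also sharpens the dimension-free bound of Ref. [6]. We use geometrically increasing regularization, as in Refs. [6, 7], but arrange for the errors of successive stages to add in squares.

**Lemma 3 (Dimension-Free Bound).** *Assume (A2), (A3), and $\epsilon\le\min\{\sigma,HR\}$. Let $J=\lceil\log_2(2HR/\epsilon)\rceil$ and $m=\lceil36J\sigma^2/\epsilon^2\rceil$. Accuracy $\epsilon$ is attained with $(J+1)m$ samples.*

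*Proof.* Set $\theta_0=0$ and $\lambda_t=2^t\epsilon/(2R)$. For $t=0,\dots,J$, let $\bar f_t$ be the average of $m$ fresh losses, and let $\theta_{t+1}$ minimize $\bar f_t+\frac{\lambda_t}2|\cdot-\theta_t|^2$. Let $p_t$ be the corresponding minimizer with $F$ in place of $\bar f_t$. Strong convexity gives

$$
\lambda_t|\theta_{t+1}-p_t|\le|\nabla\bar f_t(p_t)-\nabla F(p_t)| .
$$

The right side has second moment at most $\sigma^2/m$, because $p_t$ is independent of the fresh losses. By (P1), $|\nabla F(p_0)|\le\lambda_0R=\epsilon/2$, and

$$
|\nabla F(p_{t+1})|^2\le|\nabla F(p_t)|^2+4\lambda_t^2|\theta_{t+1}-p_t|^2 .
$$

Since $\lambda_J\ge H$, we conclude that

$$
\mathrm E|\nabla F(\theta_{J+1})|\le\Big(\frac{\epsilon^2}4+\frac{4J\sigma^2}m\Big)^{1/2}+\frac\sigma{\sqrt m}\le\epsilon.\qquad∎
$$

## 4. Constructing a Hard Population

We turn to Question (II). The first step encodes a sequence of dependent problems in a single convex function. The idea of obtaining triangular maps from gradients by separating scales is familiar from optimal transport [14].

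**Lemma 4 (Separation of Scales).** *Split $u\in\mathbb R^d$ into blocks $u_1,\dots,u_N$, let $K\ge100N$, and write $\|x\|_r^2=\sum_{p\le r}K^{2(r-p)}|x_p|^2$. Let $h_r$ be a $C^2$ function of $u_1,\dots,u_r$ satisfying*

$$
|Dh_r[x]|\le K\|x\|_r,\qquad|D^2h_r[x,x']|\le K\|x\|_r\|x'\|_r,\qquad\nabla^2_{u_r}h_r\succeq-\tfrac12I.\tag{7}
$$

*Put $\beta=K^{-5}$ and $\theta_r=\beta^ru_r$. Then*

$$
f(\theta)=\sum_{r=1}^N\beta^r\Big(\tfrac12|u_r|^2+h_r(u)\Big)
$$

*is strongly convex and $K^{12N}$-smooth, and*

$$
\big|\nabla f(\theta)-(u_r+\nabla_{u_r}h_r)_{r\le N}\big|\le1/K.\tag{8}
$$

*Proof.* Block $p$ of the difference in (8) is $\sum_{r>p}\beta^{r-p}\nabla_{u_p}h_r$. Its norm is at most $\sum_{t\ge1}\beta^tK^{t+1}\le2K^{-3}$, which proves (8).

Let $x$ be a direction in the $u$ coordinates, and let $x_{<r}$ denote its first $r-1$ blocks. By (7),

$$
D^2h_r[x,x]\ge-\tfrac12|x_r|^2-2K|x_r|\,\|x_{<r}\|_r-K\|x_{<r}\|_r^2\ge-\tfrac34|x_r|^2-5K^2\|x_{<r}\|_r^2 .
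$$

The second derivative of $f$ along $x$ is therefore at least

$$
\sum_p\beta^p|x_p|^2\Big(\tfrac14-5K^2\sum_{t\ge1}(\beta K^2)^t\Big)\ge\tfrac18\sum_p\beta^p|x_p|^2 .
$$

It is also at most $K^{2N}|x|^2$. Returning to the $\theta$ coordinates multiplies this upper bound by at most $\beta^{-2N}=K^{10N}$. ∎

The next lemma makes these functions Lipschitz without creating stationary points of their average.

**Lemma 5 (Truncation).** *In the setting of Lemma 4, suppose that $|\nabla f(\theta)-u|\le3/2$ everywhere. With $f^*$ the convex conjugate, define*

$$
f^\circ(\theta)=\max_{|g|\le4}\{\langle g,\theta\rangle-f^*(g)\}.
$$

*Then $f^\circ$ is convex, $4$-Lipschitz, and $K^{12N}$-smooth. If $|u|\le5/2$, then $\nabla f^\circ(\theta)=\nabla f(\theta)$. Otherwise $\langle\nabla f^\circ(\theta),e\rangle\ge1$ for a unit vector $e$ that depends on $\theta$ but not on the $h_r$.*

*Proof.* Smoothness of $f$ is equivalent to strong convexity of $f^*$, which survives restriction to a ball. This gives the first claims. The gradient $g=\nabla f^\circ(\theta)$ is the maximizer, and it equals $\nabla f(\theta)$ whenever $|\nabla f(\theta)|\le4$. This covers $|u|\le5/2$.

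Suppose that $|u|>5/2$. The optimality conditions give $g=\nabla f(\theta-tg)$ for some $t\ge0$, with $|g|=4$ if $t>0$. Hence there is a vector $\xi$ with $|\xi|\le3/2$ such that

$$
g_r=\frac{\theta_r+\beta^r\xi_r}{\beta^r+t}.
$$

Let $U(t)$ have blocks $\theta_r/(\beta^r+t)$. Then $|g-U(t)|\le3/2$, and $|U(t)|\ge5/2$ whether or not $t=0$. Define $t_0$ by $|U(t_0)|=5/2$, and set $e=U(t_0)/|U(t_0)|$. Since $t\le t_0$, each block of $U(t)$ is the corresponding block of $U(t_0)$ multiplied by a number at least one. Thus $\langle U(t),e\rangle\ge5/2$, and $\langle g,e\rangle\ge1$. ∎

The hard population is organized in rounds. Round $j$ asks for a vector $a_j$ that estimates a hidden mean, and for a number $b_j$ that estimates the mean score of individuals against $a_j$. An individual whose own score is far from $b_j$ contributes no information to later rounds.

Fix a large integer $n$, and set

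$$
T=4n,\qquad w=T^{-3},\qquad k_j=T^{20j},\qquad m_j=\sum_{p<j}(k_p+1)\le2T^{-20}k_j .
$$

Write $u=(a_1,b_1,\dots,a_T,b_T)$, with $a_j\in\mathbb R^{k_j}$ and $b_j\in\mathbb R$. The dimension is $d=m_{T+1}\le2T^{20T}$. For a number $Q\ge1$ to be chosen, the **history** before round $j$ is

$$
z_j=\big(Q^{j-p}(a_p,b_p)\big)_{p<j}\in\mathbb R^{m_j}.
$$

We cover the histories by diagonally shifted grids, a standard device [15]. Choose a smooth $1$-periodic function $\eta_j:\mathbb R\to[0,1]$ that vanishes near $\mathbb Z$, equals one at distance at least $1/(2k_j)$ from $\mathbb Z$, and has first two derivatives bounded by $Ck_j^2$. For $l=1,\dots,k_j$, define a cell index and a weight by

$$
\kappa_{j,l}=\lfloor z_j-(l/k_j)\mathbf 1\rfloor\in\mathbb Z^{m_j},\qquad\eta_{j,l}=\prod_{r=1}^{m_j}\eta_j(z_{j,r}-l/k_j).
$$

For $j=1$ there is one cell, and all weights equal one. Each coordinate of $z_j$ lowers at most one weight. At every $u$, therefore, $\eta_{j,l}=1$ for all but at most $m_j$ values of $l$.

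We also need a switch. Fix a smooth, odd, nondecreasing function $\gamma$ with $\gamma(t)=\pi/2$ for $t\ge1$. Fix a smooth function $\vartheta:\mathbb R\to[0,1]$ that equals one on $[-1,1]$, vanishes outside $[-5,5]$, and satisfies $|\vartheta'|\le1/2$. Put

$$
\chi(v)=\cos\gamma(v/w),\qquad\psi(v)=\int_0^v\vartheta(t)\sin\gamma(t/w)\,dt .
$$

Then $\chi(v)=0$ for $|v|\ge w$, $|\psi|\le5$, and $\psi''\ge-1/2$. Moreover, for $A\in[0,1]$,

$$
A^2\psi'(v)^2\le A^2\big(1-\chi(v)^2\big)\le\big(v+A\psi'(v)\big)^2.\tag{9}
$$

The last inequality holds because $v\psi'(v)\ge0$, and either $\vartheta(v)=1$ or $|v|\ge1$.

**Definition 2 (Hard Population).** Draw independent uniform variables $\mu_{j,l,\kappa}\in[-1,1]$, one for each round, coordinate, and cell. Given $\mu$, an individual is an array of independent signs $X_{j,l,\kappa}$ with means $\mu_{j,l,\kappa}$. Its **target**, **score**, **discrepancy**, and **activity** are the following functions of $u$:

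$$
y_j=k_j^{-1/2}\big(\eta_{j,l}X_{j,l,\kappa_{j,l}}\big)_{l\le k_j},\qquad s_j=\frac{\langle\sin a_j,y_j\rangle}T,\qquad v_j=b_j-s_j,\qquad A_j=\prod_{p<j}\chi(v_p).
$$

The sine acts coordinatewise. The loss of the individual is the function $f^\circ$ obtained from Lemmas 4 and 5 with $N=2T$ and

$$
h_{2j-1}=-\sqrt T\,A_js_j,\qquad h_{2j}=A_j\psi(v_j).
$$

**Lemma 6 (Exhaustion of the Sample).** *For all sufficiently large $n$, one can choose $Q$ and $K$ so that the following statements hold.*

1. *The losses of Definition 2 are convex, $4$-Lipschitz, and $H_0$-smooth, with $\log d\le Cn\log n$ and $\log H_0\le Cn^2\log n$. Their mean $F$ has a minimizer in the unit ball.*
2. *Every learner using $n$ samples satisfies $\Pr\{|\nabla F(\hat\theta)|>1/10\}\ge9/10$, where the probability includes the draw of $\mu$.*

*Proof.* We verify regularity, describe the nearly stationary points, and then show that reaching one would use up more than $n$ samples.

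*Step 1: Regularity.* The weights vanish near cell boundaries, so all functions in Definition 2 before truncation are smooth. As functions of $(z_j,a_j,b_j)$, both $s_j$ and $v_j$ have first and second derivatives of operator norm at most $d^{C_0}$. Here $C_0$ is absolute and, in particular, independent of $Q$. Set $Q=d^{C_0+1}$.

Each $h_r$ is a product of at most $T$ factors built from these functions. Also $|s_j|\le d$, while $\chi$, $\psi$, and their first two derivatives are bounded by $CT^6$. If $K\ge Q$, the weights in $\|\cdot\|_r$ dominate those in the histories on which $h_r$ depends. The chain rule thus gives the first two conditions in (7) with $K=d^{C_1}$, for a sufficiently large absolute $C_1$. The third condition follows from $|y_j|\le1$ and $\psi''\ge-1/2$. We may take $H_0=K^{24T}$.

With $\odot$ denoting the coordinatewise product,

$$
\nabla_{a_j}h_{2j-1}=-T^{-1/2}A_j\,y_j\odot\cos a_j,\qquad\partial_{b_j}h_{2j}=A_j\psi'(v_j).\tag{10}
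$$

The squared norms of the first expressions sum to at most one. By (9), the squares of the second sum to at most $\sum_j(A_j^2-A_{j+1}^2)\le1$. Hence $|\nabla f-u|\le\sqrt2+1/K\le3/2$, and Lemma 5 applies.

At the minimizer of the mean untruncated loss we have $|u|\le3/2$. This point has $|\theta|\le1$ and also minimizes $F$, which proves part 1. Furthermore, if $|\nabla F(\theta)|\le1/10$, Lemma 5 forces $|u|\le5/2$. Truncation is then inactive, and consequently $|u|\le2$.

*Step 2: The mean target is never small.* Let $\bar y_j,\bar s_j,\bar v_j,\bar A_j$ be the functions in Definition 2 with $X$ replaced by $\mu$. We claim that, with probability $1-o(1)$,

$$
|\bar y_j(u)|\ge1/2\quad\text{for all }j\text{ and all }|u|\le2.\tag{11}
$$

The list $(\kappa_{j,l})_l$ is determined by $\lfloor k_jz_j\rfloor$. On $|u|\le2$, the number of possible lists is at most

$$
(5k_jQ^T)^{m_j}\le\exp(Cm_jT^2\log T)\le\exp(k_j/900).
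$$

For a fixed list, the variables $\mu_{j,l,\kappa_{j,l}}^2$ are independent, lie in $[0,1]$, and have mean $1/3$. By Hoeffding's inequality, their average is below $0.3$ with probability at most $\exp(-k_j/450)$. A union bound over lists and rounds gives $|\bar y_j|^2\ge0.3-m_j/k_j\ge1/4$ everywhere on the ball, with probability $1-o(1)$.

*Step 3: Consequences of a small gradient.* Fix $\mu$ satisfying (11) and a point with $|\nabla F(\theta)|\le1/10$, so that $|u|\le2$. For a fresh individual, independence of the signs gives

$$
\mathrm E|s_j-\bar s_j|\le T^{-1}k_j^{-1/2}|a_j|\le2T^{-11}.
$$

Both $\chi$ and $\psi'$ are bounded by one and are $CT^3$-Lipschitz. Therefore

$$
\mathrm E|A_j-\bar A_j|+\mathrm E|A_j\psi'(v_j)-\bar A_j\psi'(\bar v_j)|\le CT^{-7}.
$$

In addition, $\mathrm E[A_jy_j]=\mathrm E[A_j]\,\bar y_j$, since $A_j$ involves only earlier rounds.

Now average (8) and (10). Dropping the cosines changes the resulting vector by at most $|u|k_1^{-1/2}$. Replacing each term $b_j$ by $\bar v_j$ changes it by at most $|u|/T$. We obtain

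$$
\sum_j\big|a_j-T^{-1/2}\bar A_j\bar y_j\big|^2+\sum_j\big(\bar v_j+\bar A_j\psi'(\bar v_j)\big)^2\le\Big(\frac1{10}+\frac CT\Big)^2\le\frac1{64}.\tag{12}
$$

By (9), the second sum is at least $1-\bar A_{T+1}^2$. Thus $\bar A_j\ge0.99$ for all $j\le T+1$, and

$$
|\bar v_j|<w\quad\text{in every round.}\tag{13}
$$

In at least $T/2$ rounds, the summand in the first sum of (12) is at most $1/(32T)$. In those rounds, (11) gives

$$
\sqrt T\langle a_j,\bar y_j\rangle\ge|\bar y_j|\big(0.99|\bar y_j|-32^{-1/2}\big)\ge0.159 .
$$

Since $|\langle\sin a_j-a_j,\bar y_j\rangle|\le k_j^{-1/2}|a_j|^3/6$, it follows that

$$
\bar s_j\ge0.15\,T^{-3/2}\quad\text{in at least }T/2\text{ rounds.}\tag{14}
$$

*Step 4: What the learner sees.* Use a superscript $i$ for the $i$th sampled individual. Call $X^i_{j,l,\kappa}$ **visible** if $A^i_j(u)\ne0$ at some $u$ with $\kappa_{j,l}(u)=\kappa$. Visibility is determined by the signs from rounds before $j$. Every occurrence of $y_j$ in the $h_r$ is accompanied by the factor $A_j$. Changing the invisible signs of round $j$ therefore leaves the entire loss unchanged.

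Let $\mathcal G_j$ be the $\sigma$-algebra generated by the learner's randomness, all means and sampled signs from rounds other than $j$, and the visible signs from round $j$. The output, written as $\hat u$ in the $u$ coordinates, is $\mathcal G_j$-measurable. So is the set

$$
I_j=\{i\le n:\ |v^i_p(\hat u)|<2w\text{ for all }p<j\}.
$$

If $i\notin I_j$, then none of the signs $X^i_{j,l,\kappa_{j,l}(\hat u)}$ is visible. To see this, choose $p<j$ with $|v_p^i(\hat u)|\ge2w$, and suppose that $\kappa_{j,l}(u)=\kappa_{j,l}(\hat u)$. The two histories $z_j$ differ by at most $\sqrt d$, so the two triples $(z_p,a_p,b_p)$ differ by at most $\sqrt d/Q$. Hence

$$
|v^i_p(u)-v^i_p(\hat u)|\le d^{C_0}\sqrt d/Q\le w .
$$

This gives $\chi(v^i_p(u))=0$ and $A^i_j(u)=0$, as claimed.

We next use the posterior form of the fingerprinting identity for a uniform prior [16]. Condition on $\mathcal G_j$, which fixes the cells $\kappa_{j,l}(\hat u)$. Abbreviate the variables in those cells by $\mu_l$ and $X^i_l$. The tuples $(\mu_l,X_l^1,\dots,X_l^n)$ remain independent across $l$, because the choice of which entries are revealed depends only on earlier rounds.

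Let $V_l\subseteq I_j$ index the visible signs in tuple $l$. Laplace's rule of succession gives

$$
\mathrm E[\mu_l\mid\mathcal G_j]=\frac{\sum_{i\in V_l}X^i_l}{|V_l|+2},
$$

while $\mathrm E[X^i_l-\mu_l\mid\mathcal G_j]=0$ for $i\notin V_l$. It follows that

$$
\zeta_l=\sum_{i\in I_j}(X^i_l-\mu_l)-2\mu_l
$$

has conditional mean zero. Also $|\zeta_l|\le2n+2\le T$. Evaluating all functions at $\hat u$, the quantity

$$
\Delta_j=\sum_{i\in I_j}(s^i_j-\bar s_j)-2\bar s_j=\frac1{T\sqrt{k_j}}\sum_l\eta_{j,l}\sin(a_{j,l})\,\zeta_l
$$

satisfies $\mathrm E[\Delta_j^2\mid\mathcal G_j]\le|\hat u|^2/k_j$. By Chebyshev's inequality,

$$
\Pr\{|\hat u|\le2\text{ and }|\Delta_j|>w\text{ for some }j\}\le\frac{4T}{k_1w^2}=4T^{-13}.\tag{15}
$$

*Step 5: Counting.* Suppose that (11) holds, that the event in (15) does not occur, and that $|\nabla F(\hat\theta)|\le1/10$. In each round covered by (14),

$$
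\sum_{i\in I_j}(s^i_j-\bar s_j)\ge0.3\,T^{-3/2}-w>3nw .
$$

Some $i\in I_j$ therefore has $s^i_j-\bar s_j>3w$. By (13), its discrepancy satisfies $v^i_j=\bar v_j-(s^i_j-\bar s_j)<-2w$, so $i\notin I_{j+1}$. The nested sets $I_j$ thus lose an element in at least $T/2=2n$ rounds, although $|I_1|=n$. This contradiction shows that $|\nabla F(\hat\theta)|\le1/10$ has probability $o(1)$, uniformly over learners. ∎

**Corollary 2 (Smoothness Is Necessary).** *Let $\epsilon\le\sigma/160$, and suppose that $d$ and $\Lambda=\log(HR/\epsilon)$ exceed an absolute constant. Any learner with accuracy $\epsilon$ on all populations satisfying (A2) and (A3) uses*

$$
n\ge c\,\frac{\sigma^2}{\epsilon^2}\,\min\left\{\sqrt{\frac\Lambda{\log\Lambda}},\ \frac{\log d}{\log\log d}\right\}\tag{16}
$$

*samples. With (A1) in place of (A2), the same holds with $\sigma/\epsilon$ in place of $\sigma^2/\epsilon^2$. The answer to Question (II) is therefore negative under either noise condition.*

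*Proof.* Let $n_0$ be a sufficiently small constant times the minimum in (16), rounded down. The population of Lemma 6 for $n_0$ samples then has dimension at most $d$ and smoothness $H_0\le HR/(20\epsilon)$. Pad it with unused coordinates, and denote its mean by $F_0$.

Let $p=(80\epsilon/\sigma)^2$. Give each individual the loss $(20\epsilon R/p)f^\circ(\theta/R)$ with probability $p$, and the zero loss otherwise. The mean is $F(\theta)=20\epsilon R\,F_0(\theta/R)$. It is $H$-smooth and has a minimizer of norm at most $R$. The gradient variance is at most $(80\epsilon)^2/p=\sigma^2$.

Suppose that $n\le n_0/(4p)$. By Markov's inequality, the $n$ samples can be simulated from $n_0$ original samples, except on an event of probability at most $1/4$. Lemma 6 then gives $\Pr\{\rho(\hat\theta)>2\epsilon\}\ge0.65$. Hence $\mathrm E\rho(\hat\theta)>\epsilon$ for some realization of $\mu$.

For (A1), take $p=160\epsilon/\sigma$. The losses and their mean are then $(\sigma/2)$-Lipschitz, and the argument is unchanged. ∎

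**Remark 3.** In sufficiently high dimension, Lemma 3 and Corollary 2 place the sample complexity between $c\sigma^2\epsilon^{-2}\sqrt{\Lambda/\log\Lambda}$ and $C\sigma^2\epsilon^{-2}\Lambda^2$. Lemma 6 also shows that no fixed sample size achieves a small constant residual for all $4$-Lipschitz convex losses with a population minimizer in the unit ball. In contrast, $O(1/\epsilon^2)$ samples bring the value of such an objective within $\epsilon$ of its minimum [5].

## 5. Discussion

### 5.1 Role of the Random Tilt

Lemma 2 might suggest that ordinary empirical minimization also succeeds in fixed dimension. The following example shows otherwise. It complements the failure of uniform convergence found in Ref. [4].

**Example (Failure in the Plane).** Fix $n$, let $\omega$ be uniform on $\{1,\dots,4n\}$, and put $t_\omega=(n+1)^{-\omega}$. The sample mean $\bar t$ determines the sampled multiset $S$. So does the unique solution $x_S$ of $x=\bar t\cos x$. Choose smooth, compactly supported functions $y_\omega:\mathbb R\to[0,1/2]$ which, near each $x_S$, equal zero if $\omega\in S$ and $1/2$ otherwise. Apply Lemma 4 with

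$$
h_1=-t_\omega\sin u_1,\qquad h_2=-y_\omega(u_1)\sin u_2 .
$$

For large $K$, the losses are convex and satisfy (A1) with $\sigma=1$. By (8), the empirical minimizer tends to $u=(x_S,0)$ as $K\to\infty$. The second coordinate of the population gradient at that minimizer tends to $-\frac12\Pr\{\omega\notin S\}\le-3/8$. There are finitely many multisets $S$, so a single $K$ makes the residual at least $1/3$ for every sample.

### 5.2 Obstacles to Sharpening Lemma 6

The dimension of the hard population grows by a polynomial factor in each round. Step 2 needs this growth because the learner may search over earlier answers for a history at which the next hidden mean nearly vanishes. The same growth makes $\log K$ of order $n\log n$, and this produces the square root in (16). A construction of this type with $d$ and $K$ polynomial in $n$ would give a nearly linear dependence on $\Lambda$ and a polynomial dependence on $d$. We do not know whether one exists.

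### 5.3 Further Open Problems

It remains to decide whether Corollary 1 holds under bounded variance alone. Our proof needs to control a sample's gradient at a point that the sample helped select, and (A2) does not provide that control. It would also be useful to identify classes of valuations, between assignment problems and arbitrary convex losses, for which balanced prices can be learned with a milder dependence on the number of goods.
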